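# The Competitive Capacity of Arbitrarily Varying Channels Has No Finite-Letter Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rateless code for an arbitrarily varying channel (AVC) is competitive if, on every state sequence, its expected decoding time is comparable to that of a code built for that sequence. Langberg and Sabag introduced the best such ratio, the competitive AVC capacity, and asked for a single-letter characterization. We show that there is none, even if finitely many channel uses, finite auxiliary alphabets and nested optimizations are all allowed.

We characterize the competitive capacity of every finite AVC, for deterministic codes with slowly vanishing average error. It is zero for symmetrizable AVCs. Otherwise it is the reciprocal of the value of a continuous-time game, and can be computed to any accuracy. We solve this game exactly on a line segment of five-state AVCs. The answer satisfies no algebraic differential equation, so every finite-letter formula is wrong at all but countably many channels of the segment. Choosing the number of letters and the auxiliary cardinalities separately for each channel therefore does not help. In contrast, we give a single-letter formula when there is feedback, the output reveals the state, and every state has positive capacity.

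## I. Introduction

In the arbitrarily varying channel of Blackwell, Breiman and Thomasian [1], each symbol passes through a member of a family $\mathcal W=\{W_s(y|x)\}_{s\in\mathcal S}$, and nothing is assumed about the sequence of states. The fixed-rate theory under average error is complete. The capacity is zero if the channel is symmetrizable, and is a single-letter max-min of mutual information otherwise [2], [3]. A fixed-rate code, however, gains nothing when the states turn out to be favorable.

Rateless codes address this by letting the receiver choose when to stop. They have been studied for unknown constant channels [4], for AVCs with state information at the decoder [5], [6], and for AVCs with feedback [7]. Langberg and Sabag proposed to evaluate such codes by their *competitive ratio*, which compares the decoding time with that of a code that knows the states in advance. For compound channels they gave a single-letter expression with $|\mathcal S|$ input distributions [8]. For AVCs they named a single-letter characterization of the optimal ratio $\mathbf{CR}$ as the main goal [9]. They showed that one input distribution does not suffice, using an example for which they obtained $11/24\le\mathbf{CR}\le1/2$, and left the characterization open.

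In this work we characterize $\mathbf{CR}$ for all finite AVCs, and prove that the characterization cannot be reduced to a finite-letter formula.

The question of what single-letterization means, and whether it is always possible, goes back to Körner [10]. The closest negative results concern channels with memory, and rest on uncomputability or discontinuity of the capacity [11]–[13]. More recently, Khan [14] excluded globally analytic expressions for the capacity of almost every one-bit MIMO channel. That capacity is nevertheless a finite-dimensional optimization and is definable in an o-minimal structure. Local obstructions for entropy rates of hidden Markov models are studied in [15]. Our obstruction is different. On the channels we construct, $\mathbf{CR}$ is both computable and analytic, and the formulas fail at individual channels.

Section II gives the model and Section III makes the question precise. The results are stated in Section IV, and the main one is proved in Section V. The coding theorems are proved in the appendices.

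## II. Model and problem definition

The alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite, $\log$ is to base 2, and $h$ is the binary entropy. The message $M$ is uniform on $[1:2^k]$. The state sequence $\mathbf s\in\mathcal S^\infty$ is arbitrary and does not depend on $M$.

**• Rateless codes:** As in [9], a code is deterministic. Its encoder maps each message to a word in $\mathcal X^\infty$. Its decoder consists of a stopping time $\tau$ of the output sequence and an estimate of $M$ based on $Y^\tau$. Never stopping counts as an error. Let $P_e$ be the supremum over $\mathbf s$ of the average error probability. Let $\tau_k(\mathbf s)=\mathbb E[\tau\mid\mathbf s]$, the expectation being over the message and the channel.

**• Competitive analysis:** Let $\tau^*_{k,\epsilon}(\mathbf s)$ be the infimum of $\tau_k(\mathbf s)$ over *clairvoyant* codes, which are designed for $\mathbf s$ and have error at most $\epsilon$ on it. Define

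$$
\mathbf{CR}(k,\epsilon)=\sup_{\text{codes}:\,P_e\le\epsilon}\ \inf_{\mathbf s}\frac{\tau^*_{k,\epsilon}(\mathbf s)}{\tau_k(\mathbf s)},
\qquad
\mathbf{CR}=\lim_{\epsilon\downarrow0}\limsup_{k\to\infty}\mathbf{CR}(k,\epsilon),
$$

where an empty supremum is zero. In [9] the limit is written along a sequence $\epsilon_k\to0$. Our order of limits specifies that $\epsilon_k$ vanishes slowly. In this regime $\tau^*$ is the accumulated-capacity time that [9] uses as its benchmark.

**• Information quantities:** For $p\in\mathcal P(\mathcal X)$ and $q\in\mathcal P(\mathcal S)$, let $I(p,q)$ be the mutual information of input $p$ over $W_q=\sum_sq(s)W_s$. It is concave in $p$ and convex in $q$. We write $I_s(p)$ when $q$ is the point mass at $s$, and set

$$
C_s=\max_pI_s(p),\qquad C_{\max}=\max_sC_s,\qquad c(q)=\sum_sq(s)C_s,\qquad C_0=\max_p\min_qI(p,q).
$$

Let $(p_0,q_0)$ be a saddle point for $C_0$. The AVC is *symmetrizable* if, for some channel $U(s|x)$, the expression $\sum_sU(s|x')W_s(y|x)$ is symmetric in $x,x'$. Otherwise, its deterministic average-error capacity equals $C_0$ and is positive [3].

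## III. Main question

We ask whether $\mathbf{CR}$ has a single-letter formula. A negative answer is convincing only if the class of formulas is broad, so we use the following one.

**Definition 1.** Fix the alphabets and regard an AVC as its vector of transition probabilities. A *finite-letter formula* is a real function of this vector that is definable in the real exponential field $\mathbb R_{\exp}$. That is, its graph is described by a finite expression built from real constants, $+$, $\cdot$, $<$, $\exp$, Boolean connectives, and quantifiers over real variables.

A joint distribution on finite alphabets is a finite list of real variables, and its Shannon and Rényi entropies are definable. Suprema and infima over definable sets are definable as well. Definition 1 therefore allows:

- any fixed number of channel uses;
- auxiliary variables and auxiliary channels on any fixed finite alphabets;
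- Markov and entropy constraints, ratios, and case distinctions;
- any finite nesting of maxima and minima.

It includes $C_0$ and the expression of [8]. It does not include limits or unbounded auxiliary alphabets. Some such restriction is needed, since first-order formulas without cardinality bounds can express even uncomputable capacities [16].

One could still hope for less than a single formula, in two ways. First, the number of letters and the cardinalities might be finite but depend on the channel. This would mean that countably many formulas together cover all channels.

Second, the formula might use special functions. We treat this through o-minimality. An expansion of the real field is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals. Examples are $\mathbb R_{\exp}$ [17] and its expansion $\mathbb R_{\mathrm{an},\exp}$ by all analytic functions restricted to compact boxes [18]. Their Pfaffian closures, which also allow antiderivatives of continuous functions of one variable, are o-minimal too [19].

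We show that both hopes fail.

## IV. Main results

**Theorem 1.** *There are AVCs $\mathcal W^\theta$, $0<\theta\le1$, on fixed finite alphabets with $|\mathcal S|=5$, whose transition probabilities are affine in $\theta$ and whose output reveals the state, such that*

$$
\mathbf{CR}(\mathcal W^\theta)=\frac{4(1+\theta)}{3\,(8-\Psi(\theta))},
\qquad
\Psi(\theta)=\sum_{j=0}^\infty4^{-j}\log\left(1+2^{-2^j\theta}\right).
\tag{1}
$$

*The function $\alpha(\theta)=\mathbf{CR}(\mathcal W^\theta)$ has the following properties.*

*(a) On no interval does it satisfy an equation $P(\theta,\alpha,\alpha',\dots,\alpha^{(n)})=0$ with $P$ a nonzero polynomial.*

*(b) For every $\eta>0$, each finite-letter formula takes the value $\alpha(\theta)$ at $\mathcal W^\theta$ for only finitely many $\theta\in[\eta,1]$. Hence, given any countable collection of formulas, all of them are wrong at every $\theta$ outside a countable set.*

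*(c) It is not definable in any o-minimal expansion of the real field.*

To establish (1) we need an exact coding theorem. Measure time in units of $k$ channel uses. A *schedule* is a measurable map $\mathbf p:[0,\infty)\to\mathcal P(\mathcal X)$, and a *profile* is a measurable map $\mathbf q:[0,\infty)\to\mathcal P(\mathcal S)$. Put

$$
T(\mathbf p,\mathbf q)=\inf\Big\{t:\int_0^tI(\mathbf p,\mathbf q)\ge1\Big\},
\qquad
T^*(\mathbf q)=\inf\Big\{t:\int_0^tc(\mathbf q)\ge1\Big\},
$$

and

$$
B=\inf_\mu\ \sup_{\mathbf q}\ \frac{\mathbb E_{\mathbf p\sim\mu}\,T(\mathbf p,\mathbf q)}{T^*(\mathbf q)},
\tag{2}
$$

where $\mu$ ranges over finitely supported distributions on schedules.

**Theorem 2.** *Let $\mathcal W$ be any finite AVC. If it is symmetrizable, then $\mathbf{CR}=0$. Otherwise $\mathbf{CR}=1/B$, and $B$ can be approximated to any prescribed accuracy by an explicit finite linear program.*

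Theorem 2 is proved in Appendix A. It assumes neither decoder state information nor common randomness.

The mixture $\mu$ appears because the decoding time is averaged over messages, and different messages may follow different schedules. This matters even for a constant unknown state. Suppose that two states each understand their own half of the input alphabet at rate 1, and that their rates sum to at most 1. Any single schedule needs time 2 for one of them. If one message bit decides which state is served first, both have expected time $3/2$. The expressions in [8], [9] optimize over single schedules, so we do not rely on their converses.

Our last result, proved in Appendix B, shows that the absence of feedback is essential in Theorem 1.

**Theorem 3.** *Suppose that the output reveals the state and that $C_s>0$ for all $s$. If the encoder sees past outputs, the optimal competitive ratio against the same benchmark is*

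$$
\frac{C_0}{C_0+\rho},\qquad\text{where }\rho=\min_p\max_s\,[C_s-I_s(p)].
$$

## V. Proof of Theorem 1

Our family is a relative of the bilingual speaker channel of [4]. An input consists of a *mode* and a 20-bit *payload*. There are four regular modes $(v,u)\in\{-1,1\}\times\{0,1\}$ and two special modes $*_1,*_2$. States 1 and 2 are called *fast*, states 3 and 4 *medium*, and state 5 *slow*.

In each use the channel draws $\omega\sim\mathrm{Bern}(\theta)$. It outputs the state, $\omega$, a *flag* bit, and a 20-bit word. The flag equals $u$ if the mode is regular and the state is not 5. Otherwise it is a fair coin flip. The word consists of the first $A$ payload bits followed by $20-A$ fair coin flips, with $A$ given below.

| Mode | $s=1$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|---|
| $(v,u)$ | $15+v+\omega u$ | $15+v+\omega u$ | $5-v+\omega u$ | $5-v+\omega u$ | $1+\omega u$ |
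| $*_1$ | 20 | 0 | 10 | 0 | 0 |
| $*_2$ | 0 | 20 | 0 | 10 | 0 |

Bounding the entropy of the output word by 20 gives

$$
I_s(p)\le\mathbb EA+H(\text{flag})-\Pr(\text{the flag is a coin flip}),
\tag{3}
$$

with equality if the payload is uniform and independent of the mode. In states 1–4 the last two terms total at most the probability of a regular mode. In state 5 they total zero. It follows that

$$
C_1=C_2=20,\qquad C_3=C_4=10,\qquad C_5=\kappa:=1+\theta.
$$

Let $q_F,q_M,q_Z$ be the uniform distributions on the fast, medium and slow states. For $\bar v\in[-1,1]$ and $\bar u\in[0,1]$, put

$$
R_F=15+\bar v+h(\bar u)+\theta\bar u,\qquad
R_M=5-\bar v+h(\bar u)+\theta\bar u,\qquad
R_Z=1+\theta\bar u.
\tag{4}
$$

An input with regular modes of mean $(\bar v,\bar u)$ and an independent uniform payload has $I_1=I_2=R_F$, $I_3=I_4=R_M$ and $I_5=R_Z$.

Conversely, for every $p$ there is one pair $(\bar v,\bar u)$ with

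$$
I(p,q_F)\le R_F,\qquad I(p,q_M)\le R_M,\qquad I(p,q_Z)\le R_Z.
\tag{5}
$$

Indeed, $I(p,q)=\sum_sq(s)I_s(p)$ because the state is part of the output. Replace each special mode by a uniformly random regular mode. The law of the flag is unchanged, and the probability that it is a coin flip does not increase. The mean of $A$ for the replaced modes, under $q_F,q_M,q_Z$, goes from $10,5,0$ to at least $15,5,1$. Now (5) follows from (3).

Any AVC whose output reveals the state and whose capacities $C_s$ are positive is non-symmetrizable. For such an AVC, symmetrizability reads $U(s|x')W_s(y|x)=U(s|x)W_s(y|x')$ for each $s$. Summing over $y$ shows that $U(s|x)$ does not depend on $x$. Some $W_s$ then has identical rows, a contradiction.

By Theorem 2, proving (1) thus amounts to proving

$$
B=b/\kappa,\qquad\text{where } b:=\tfrac34(8-\Psi)\in[5,6].
$$

Let $t_j=(1-2^{-j})/10$. For $j\ge0$, *phase $j$* is the interval $[t_j,t_{j+1})$, of length $2^{-j}/20$. Set

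$$
u_j=\frac1{1+2^{-2^j\theta}},\qquad h_j=h(u_j),\qquad \ell_j=\theta(1-u_j),\qquad \psi_j=\log\left(1+2^{-2^j\theta}\right).
$$

Differentiating in $\bar u$ shows that

$$
\max_{\bar u}\,\big[h(\bar u)-2^j\theta(1-\bar u)\big]=h_j-2^j\ell_j=\psi_j.
\tag{6}
$$

### A. Proof of $B\ge b/\kappa$

For $n\ge0$, let the profile $\mathbf q^{(n)}$ equal $q_M$ before phase $n$, $q_F$ during it, and $q_Z$ after it. Since $10t_n+2^{-n}=1$, we have $T^*(\mathbf q^{(n)})=t_{n+1}$.

Draw $n$ with probability $2^{-n-1}$. During phase $j$ the profile is fast with probability $2^{-j-1}$, medium with probability $2^{-j-1}$, and slow otherwise. In particular,

$$
\mathbb E_nT^*(\mathbf q^{(n)})=\sum_j2^{-j}\cdot\frac{2^{-j}}{20}=\frac1{15}.
$$

Fix any schedule $\mathbf p$. By (5) and (6), at every time $t$ in phase $j$,

$$
\mathbb E_nI(\mathbf p(t),\mathbf q^{(n)}(t))
\le\max_{\bar u}\big[1+\theta\bar u+2^{-j}(9+h(\bar u))\big]
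=\kappa+2^{-j}(9+\psi_j).
\tag{7}
$$

We next check that $T(\mathbf p,\mathbf q^{(n)})\ge1/10$. We have $R_F\le18$ and $R_M\le8$, so the information accumulated by time $t_{n+1}\ge1/20$ is at most $1-2t_{n+1}\le9/10$. Afterwards the rate is at most $\kappa\le2$, so at least another $1/20$ is needed.

Since the rate after time $1/10$ is at most $\kappa$, it follows that

$$
\kappa\,T(\mathbf p,\mathbf q^{(n)})\ge1-\int_0^{1/10}\big(I(\mathbf p,\mathbf q^{(n)})-\kappa\big).
$$

Averaging over $n$ and using (7) gives

$$
\kappa\,\mathbb E_nT(\mathbf p,\mathbf q^{(n)})
\ge1-\frac1{20}\sum_j4^{-j}(9+\psi_j)
=\frac{8-\Psi}{20}
=b\,\mathbb E_nT^*(\mathbf q^{(n)}).
$$

This holds for every schedule, and hence on average over any $\mu$. Therefore $B\ge b/\kappa$.

### B. Proof of $B\le b/\kappa$

A single schedule suffices. Call $[1/10,\infty)$ phase $\infty$, with $u_\infty=1$, $h_\infty=\ell_\infty=0$, and the convention $\infty+i=\infty$. Define

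$$
\Lambda_j=\sum_{i\ge0}4^{-i}(b+9+h_{j+i}),
\qquad\text{so that}\qquad
\Lambda_j=b+9+h_j+\tfrac14\Lambda_{j+1}.
\tag{8}
$$

The numbers $h_j\in[0,1]$ decrease to zero. Hence $\Lambda_j$ decreases to $\Lambda_\infty$, and

$$
\tfrac{56}3\le\Lambda_\infty\le\Lambda_0\le\Lambda_\infty+\tfrac43\le\tfrac{64}3.
$$

In phase $j$, let $\mathbf p$ be the input that attains (4) with

$$
\bar u=u_j,\qquad\bar v=\tfrac14\Lambda_{j+1}-5\in[-\tfrac13,\tfrac13].
$$

Then $I_s(\mathbf p(t))\ge I_5(\mathbf p(t))=\kappa-\ell_j$ for all $s$. The total shortfall in the slow state is

$$
L=\int_0^\infty\big(\kappa-I_5(\mathbf p)\big)=\frac1{20}\sum_j2^{-j}\ell_j.
$$

By (6) and the definition of $b$,

$$
\Lambda_0=\tfrac43(b+9)+\Psi+\sum_j2^{-j}\ell_j=20(1+L).
\tag{9}
$$

**Claim 1.** *For every profile $\mathbf q$, with $T^*=T^*(\mathbf q)$,*

$$
\int_0^{T^*}\big[b+I(\mathbf p,\mathbf q)-I_5(\mathbf p)\big]\ge1+L.
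$$

*Proof.* Let $T^*$ lie in phase $n\le\infty$, and put $d_j=\Lambda_j-\Lambda_n$. Consider

$$
g_s(t)=b+I_s(\mathbf p(t))-I_5(\mathbf p(t))-\frac{\Lambda_n}{20}C_s.
$$

By (4) and (8), in phase $j$ we have

$$
g_s=\begin{cases}
d_j,& s\text{ fast},\\
d_j-\tfrac12d_{j+1},& s\text{ medium},\\
b-\kappa\Lambda_n/20,& s\text{ slow}.
\end{cases}
$$

The slow value is at least $5-32/15>4/3\ge d_j$. If $j<n$, then $d_{j+1}\ge0$, so all three values are at least $d_j-\frac12d_{j+1}$. If $j=n$, then $d_n=0\ge d_{n+1}$, so all three are nonnegative.

Since $\int_0^{T^*}c(\mathbf q)=1$, the integral in the claim is at least

$$
\frac{\Lambda_n}{20}+\sum_{j<n}\frac{2^{-j}}{20}\Big(d_j-\frac{d_{j+1}}2\Big)
=\frac{\Lambda_n+d_0}{20}=\frac{\Lambda_0}{20}.
$$

The claim follows from (9). ∎

Let $\beta=b/\kappa$, which exceeds 1. As $I(\mathbf p,\mathbf q)\ge I_5(\mathbf p)$ at all times, Claim 1 gives

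$$
\int_0^{\beta T^*}I(\mathbf p,\mathbf q)
\ge\kappa\beta T^*-L+\int_0^{T^*}\big[I(\mathbf p,\mathbf q)-I_5(\mathbf p)\big]\ge1.
$$

Thus $T(\mathbf p,\mathbf q)\le\beta T^*(\mathbf q)$ for all $\mathbf q$. This completes the proof of (1).

### C. Proof of (a)

We use the following case of a theorem of Adamczewski, Dreyfus and Hardouin [20, Theorem 1.2]. *Suppose that $g\in\mathbb C[[w]]$ satisfies a nontrivial equation $\sum_{i=0}^na_i(w)g(w^{2^i})=0$ with $a_i\in\mathbb C(w)$. Then either $g$ is rational, or it satisfies no algebraic differential equation over $\mathbb C(w)$.*

Put $w=2^{-\theta}$. Then $-\Psi'(\theta)=g(w)$, where

$$
g(w)=\sum_{j\ge0}2^{-j}\frac{w^{2^j}}{1+w^{2^j}}
$$

is analytic in the unit disc. It satisfies

$$
\frac{1+w}w\Big(g(w)-\frac12g(w^2)\Big)=1.
$$

Subtracting the same identity at $w^2$ gives an equation of the required form.

To see that $g$ is not rational, let $r(w)=w/(1-w)$. Since $w/(1+w)=r(w)-2r(w^2)$,

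$$
g(w)=r(w)-3\sum_{j\ge1}2^{-j}r(w^{2^j}).
$$

Let $w$ approach a primitive $2^m$-th root of unity radially, with $m\ge1$. For $j\ge m$, the values $r(w^{2^j})$ are positive and tend to infinity. The finitely many other terms stay bounded. So $g$ is unbounded near infinitely many points, and is not rational.

Suppose that $\alpha$ satisfied an algebraic differential equation on an interval. The field $\mathbb R(\theta,w,\alpha,\alpha',\dots)$ would then have finite transcendence degree. It contains $g(w)$ by (1), and it is closed under $d/d\theta=-(\ln2)\,w\,d/dw$. Hence $g$ would satisfy an algebraic differential equation on an interval, and so throughout the disc. This contradicts [20].

### D. Proof of (b)

Wilkie's theorem [17] states that every set definable in $\mathbb R_{\exp}$ is a coordinate projection of the zero set of one function in the ring $R=\mathbb R[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}]$, for some $n$. The following consequence is known in model theory. We include a proof, which follows the desingularization argument of [17].

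**Lemma 1.** *A function $f$ on an interval that is definable in $\mathbb R_{\exp}$ is analytic and satisfies an algebraic differential equation on some subinterval.*

*Proof.* Write the graph of $f$ as the projection of $\{P=0\}$ to $(x_1,x_2)$, with $P\in R$. The ring $R$ is Noetherian and closed under partial derivatives. Choose an ideal $\mathfrak a\ni P$ that is maximal subject to $x_1$ taking uncountably many values on its zero set $Z$.

Take the largest $r\ge0$ for which some $g_1,\dots,g_r\in\mathfrak a$ have an $r\times r$ Jacobian minor $\Delta\notin\mathfrak a$, where $\Delta=1$ if $r=0$. The set

$$
V=\{g_1=\dots=g_r=0,\ \Delta\ne0\}
$$

is an analytic manifold. By maximality of $\mathfrak a$, the coordinate $x_1$ takes only countably many values on $Z\cap\{\Delta=0\}$. It therefore takes uncountably many on $Z\cap V$.

For each coordinate $x_i$ not used in $\Delta$, let $D_ig$ be the Jacobian minor of $(g_1,\dots,g_r,g)$ in the coordinates of $\Delta$ together with $x_i$. The $D_i$ are vector fields with coefficients in $R$, and they span the tangent spaces of $V$. By maximality of $r$, they map $\mathfrak a$ into itself.

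Consequently, every element of $\mathfrak a$, restricted to $V$, vanishes to infinite order at each point of $Z\cap V$. By analyticity, each component of $V$ that meets $Z$ lies in $Z$. There are countably many components, so $x_1$ is nonconstant on one that lies in $Z$. At some point of this component, $D_ix_1\ne0$ for some $i$.

The integral curve of $D_i/(D_ix_1)$ through that point is an analytic curve $x(\theta)$ in $Z$, with $x_1=\theta$ and $x_2=f(\theta)$. The field generated by the $2n$ functions $x_j(\theta)$ and $e^{x_j(\theta)}$ is closed under differentiation. Hence $f,f',\dots,f^{(2n)}$ are algebraically dependent. ∎

Let $F$ be a finite-letter formula. Since $\mathcal W^\theta$ is affine in $\theta$, the function $f(\theta)=F(\mathcal W^\theta)$ is definable in $\mathbb R_{\exp}$. By (1), $\alpha$ extends analytically to a neighborhood of $[\eta,1]$. The set

$$
\{\theta\in[\eta,1]:f(\theta)=\alpha(\theta)\}
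$$

is thus definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [18]. If it were infinite, it would contain an interval, and Lemma 1 on that interval would contradict (a). This proves the first assertion of (b). The second follows by taking a countable union.

### E. Proof of (c)

In an o-minimal expansion of the real field, derivatives of definable functions are definable. Also, a definable function on an interval has a limit, possibly infinite, at each endpoint [21].

Let $\varphi(x)=\ln(1+e^{-x})$. If $\alpha$ were definable, then by (1) so would be $\Phi(x)=\sum_{j\ge0}4^{-j}\varphi(2^jx)$ on $(0,\ln2)$. The function $\varphi'''$ is bounded and decays exponentially. Hence, as $x\downarrow0$,

$$
x\Phi'''(x)=G(x)+O(x),\qquad G(x)=\sum_{j\in\mathbb Z}2^jx\,\varphi'''(2^jx).
$$

Since $G(2x)=G(x)$, a limit exists only if $G$ is constant. We exclude this by the usual Mellin transform calculation [22]. For $\operatorname{Re}z>3$, termwise integration gives

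$$
\int_0^\infty x^{z-1}\varphi'''(x)\,dx=-\Gamma(z)\,(1-2^{3-z})\,\zeta(z-2).
$$

The identity extends analytically to $\operatorname{Re}z>0$. With $\nu=2\pi/\ln2$, we obtain

$$
\int_1^2G(x)x^{i\nu-1}dx=\int_0^\infty x^{i\nu}\varphi'''(x)\,dx=3\,\Gamma(1+i\nu)\,\zeta(-1+i\nu).
$$

The right side is nonzero, because $\Gamma$ has no zeros and $\zeta$ has no nonreal zeros in the left half-plane. For constant $G$ the left side is zero. This proves (c) and completes the proof of Theorem 1. ∎

## VI. Conclusions

The competitive capacity of a finite non-symmetrizable AVC is determined by the game (2) and can be computed. It has no finite-letter formula, even for five states known to the decoder, and even if the size of the formula may depend on the channel.

The proof shows why. Under the worst-case distribution on profiles, the probability that the clairvoyant code is still running halves from phase to phase. Each of the infinitely many phases poses a different input optimization and contributes its own term to (1). Feedback tells the encoder when the clairvoyant code finishes, which leaves the two optimizations of Theorem 3.

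We do not know whether two states already preclude a formula, or whether the failure occurs throughout an open set of AVCs. Theorem 2 makes the value of the two-state example of [9] computable, but we have not found it in closed form.

## Appendix A: Proof of Theorem 2

Suppose first that $U$ symmetrizes $\mathcal W$. Draw an independent uniform message $M'$, and generate the states by passing its codeword through $U$. The law of the output sequence is symmetric in $(M,M')$. Every code therefore has $P_e\ge\frac12\Pr(M\ne M')\ge\frac14$, and $\mathbf{CR}=0$.

From now on $\mathcal W$ is non-symmetrizable. Then $0<C_0\le C_s$ for all $s$, and

$$
1/C_{\max}\le T^*(\mathbf q)\le1/C_0,\qquad1\le B\le C_{\max}/C_0.
\tag{10}
$$

The bounds on $B$ follow from $I(p,q)\le c(q)$ and from the constant schedule $p_0$.

### A. The benchmark

Let $P_m$ be the law of $Y^n$ given message $m$. Let $Q$ be any law on $\mathcal Y^n$, and let the sets $D_m\subseteq\mathcal Y^n$, $m\in\mathcal M'$, be disjoint. Splitting each $D_m$ according to the likelihood ratio gives the standard bound

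$$
2^{-k}\sum_{m\in\mathcal M'}P_m(D_m)\le2^{-\gamma k}+2^{-k}\sum_{m\in\mathcal M'}P_m\Big[\log\frac{P_m}Q>(1-\gamma)k\Big].
\tag{11}
$$

We always take $D_m$ to be the event that the decoder has stopped by time $n$ with estimate $m$.

Write $T^*(\mathbf s)$ for $T^*$ of the profile that is the point mass at $s_i$ on $[(i-1)/k,i/k)$.

**Lemma 2.** *For fixed $\epsilon\in(0,1)$, uniformly in $\mathbf s$,*

$$
(1-\epsilon-o(1))\,T^*(\mathbf s)\le\tau^*_{k,\epsilon}(\mathbf s)/k\le(1+o(1))\,T^*(\mathbf s).
$$

*Proof.* Fix a small $\gamma>0$. At length $\lceil k(T^*(\mathbf s)+2\gamma/C_0)\rceil$, the capacities $C_{s_i}$ sum to at least $(1+2\gamma)k$. Use random coding with capacity-achieving inputs and the information-density threshold $(1+\gamma)k$. Chebyshev's inequality bounds the error by $2^{-\gamma k}+O(1/k)$.

At length $n=\lfloor k(T^*(\mathbf s)-2\gamma/C_0)\rfloor$, the capacities sum to at most $(1-2\gamma)k$. Apply (11) with $Q$ the product of the capacity-achieving output laws. The log-likelihood ratio is a sum of independent bounded terms, with means at most $C_{s_i}$. Hence $\Pr(\tau\le n)\le\epsilon+o(1)$. Letting $\gamma\downarrow0$ gives both bounds. ∎

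### B. A finite linear program

Let $N\ge\max\{4,1/C_0\}$ be an integer and put $\delta=1/N$. By uniform continuity, we can choose finite rational grids $\mathcal P_N\subset\mathcal P(\mathcal X)$ and $\mathcal Q_N\subset\mathcal P(\mathcal S)$, nearest-point maps $[\cdot]$ onto them, and a nonnegative rational table $\tilde I$, such that for all $p,q$,

$$
|I(p,q)-\tilde I([p],[q])|\le\delta^2,\qquad|c(q)-c([q])|\le\delta^2.
$$

View $\mathbf p\in\mathcal P_N^{N^2}$ and $\mathbf q\in\mathcal Q_N^{N^2}$ as step functions on $[0,N)$ with steps of length $\delta$. Define

$$
\tilde T(\mathbf p,\mathbf q)=\delta\max\Big\{0\le J\le N^2:\ \delta\sum_{j\le J}\tilde I(p_j,q_j)\le1-2\delta\Big\}
$$

and

$$
B_N=\min_\mu\max_{\mathbf q}\frac{\mathbb E_\mu\tilde T(\mathbf p,\mathbf q)}{T^*(\mathbf q)},
$$

where both players use these finite sets. This is a finite linear program.

**Lemma 3.** *$B_N\le B\le B_N+O(\delta)$, with an explicit constant depending only on $C_0$ and $C_{\max}$.*

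*Proof.* Given a schedule $\mathbf p$, let $\bar p_j$ be its average over the $j$th step, and replace $\mathbf p$ by $([\bar p_j])_j$. Take a grid profile $\mathbf q$ and let $\tilde T=J\delta$ be the resulting time. By concavity,

$$
\int_0^{\tilde T}I(\mathbf p,\mathbf q)\le\delta\sum_{j\le J}I(\bar p_j,q_j)\le1-\delta.
$$

So $\tilde T\le T(\mathbf p,\mathbf q)$, which gives $B_N\le B$.

For the other direction, put $a=1-3\delta$. Given a grid schedule $\mathbf p$, let $\mathbf p'(t)=\mathbf p(at)$ for $t<N/a$, and let $\mathbf p'(t)=p_0$ afterwards. Given any profile $\mathbf q'$, let $q_j$ be its rounded average over $[(j-1)\delta/a,j\delta/a)$. Write $\tilde T=\tilde T(\mathbf p,\mathbf q)$.

If $\tilde T<N$, convexity in $q$ gives

$$
\int_0^{(\tilde T+\delta)/a}I(\mathbf p',\mathbf q')\ge\frac{1-2\delta-\delta}a=1.
$$

If $\tilde T=N$, then $T(\mathbf p',\mathbf q')\le N/a+1/C_0$. In both cases,

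$$
T(\mathbf p',\mathbf q')\le(1/a+\delta/C_0)\,\tilde T+\delta/a.
$$

Moreover, $\delta\sum_{j\le J}c(q_j)\ge a\int_0^{J\delta/a}c(\mathbf q')-\delta$. The right side is at least 1 once $J\delta\ge T^*(\mathbf q')+4\delta/C_0$. Hence

$$
T^*(\mathbf q)\le T^*(\mathbf q')+\delta+4\delta/C_0.
$$

Averaging over a mixture that attains $B_N$ and using (10) completes the proof. ∎

Lemma 3 proves the approximation statement of Theorem 2.

### C. Converse

Fix $N$ and $\epsilon$. Consider a code with $P_e\le\epsilon$ and $\tau_k(\mathbf s)\le\beta\tau^*_{k,\epsilon}(\mathbf s)$ for all $\mathbf s$. Cut time into blocks of length $n=\lfloor\delta k\rfloor$, and let $p^m_j$ be the type of codeword $m$ in block $j\le N^2$.

The random sequence $\mathbf p^M=([p^M_j])_j$ is a mixture of grid schedules. Some grid profile $\mathbf q$ therefore satisfies

$$
\mathbb E\,\tilde T(\mathbf p^M,\mathbf q)\ge B_NT^*(\mathbf q).
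$$

Draw the states independently, with law $q_j$ in block $j$, and fix them arbitrarily after block $N^2$. The channel in block $j$ is then the memoryless channel $W_{q_j}$. Put $J_m=\tilde T(\mathbf p^m,\mathbf q)/\delta$.

Group the messages by their tuples of types. There are polynomially many groups. Within a group, the types $p_j$ and the number $J=J_m$ are constant. Apply (11) to each group at length $Jn$, with $\gamma=\delta/2$ and

$$
Q=\prod_{j\le J}(p_jW_{q_j})^{\otimes n}.
$$

The log-likelihood ratio has mean $n\sum_{j\le J}I(p_j,q_j)\le(1-\delta)k$. Its variance is $O(k)$, since the second moment of an information density is bounded in terms of the alphabet sizes. Summing over the groups shows that correct decoding by time $nJ_M$ has probability $o(1)$.

Hence $\Pr(\tau\le nJ_M)\le\epsilon+o(1)$. As $nJ_M\le Nk$,

$$
\mathbb E\tau/k\ge B_NT^*(\mathbf q)-N\epsilon-o(1).
$$

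On the other hand, Lemma 2 and the law of large numbers give $\mathbb E\tau/k\le\beta\,(T^*(\mathbf q)+o(1))$. The error terms are uniform, as there are finitely many grid profiles. Thus

$$
\beta\ge B_N-N\epsilon C_{\max}-o(1).
$$

Let $k\to\infty$, then $\epsilon\downarrow0$, and then $N\to\infty$. Lemma 3 yields $\mathbf{CR}\le1/B$.

### D. Achievability

We use a stopping rule based on empirical mutual information, in the spirit of [4], [7], and then Ahlswede's elimination technique [2].

Fix $\beta>B$ and a mixture $\mu$ with $\mathbb E_\mu T(\mathbf p,\mathbf q)\le\beta T^*(\mathbf q)$ for all $\mathbf q$. Since $\mu$ has finite support, (10) shows that $T(\mathbf p,\mathbf q)$ is bounded over its support and over all $\mathbf q$. Fix $\delta>0$ and an integer $J_{\max}$ such that $\delta J_{\max}$ exceeds this bound. Put

$$
n=\lceil(1+3\delta)\delta k\rceil,\qquad K=2^{\lceil2\log k\rceil}.
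$$

Transmission consists of a prefix of length $\lceil\sqrt k\rceil$ followed by blocks of length $n$.

**Encoding:** Draw $\mathbf p\sim\mu$, and let $\bar p_j$ be its average over $[(j-1)\delta,j\delta)$. Draw $2^k/K$ codewords with independent letters, of law $\bar p_j$ in block $j$. For now, both ends know these random choices.

**Decoding:** After block $J$, give each codeword the score $n\sum_{j\le J}\hat I_j$, where $\hat I_j$ is its empirical mutual information with the output in block $j$. Stop as soon as a score reaches $(1+\delta)k$, and output a codeword with such a score. Stop after block $J_{\max}$ in any case.

**Analysis:** Given $\mathbf p$ and the output, a wrong codeword has any specified tuple of joint types with probability at most $2^{-n\sum_j\hat I_j}$ [23]. There are polynomially many tuples. The probability that some wrong codeword ever reaches the threshold is therefore at most $k^{O(1)}2^{-\delta k}$.

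Let $q_j$ be the type of $\mathbf s$ in block $j$, and let $\mathbf q$ be the corresponding profile with steps of length $\delta$. For $J=\lceil T(\mathbf p,\mathbf q)/\delta\rceil$, concavity gives

$$
n\sum_{j\le J}I(\bar p_j,q_j)\ge(1+3\delta)k.
$$

The joint type of the true codeword and the output in block $j$ is an average of $n$ independent point masses, with mean $\bar p_j\times W_{q_j}$. By Chebyshev's inequality and uniform continuity, the true codeword reaches the threshold by block $J$ with probability $1-o(1)$, uniformly in $\mathbf s$.

The random code thus has error $o(1)$ and expected length at most

$$
k(1+3\delta)\big(\beta T^*(\mathbf q)+\delta\big)+o(k).
\tag{12}
$$

If $J\delta\ge T^*(\mathbf s)+4\delta/C_0$, the capacities in the first $J$ blocks sum to at least $(1+4\delta)k-o(k)$. For large $k$ this exceeds $n/\delta$. Consequently,

$$
T^*(\mathbf q)\le T^*(\mathbf s)+\delta+4\delta/C_0.
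\tag{13}
$$

**Removing the randomness:** Sample $K$ independent codes from this ensemble. For fixed states, the error probability of a code and its expected length divided by $nJ_{\max}$ both lie in $[0,1]$, the prefix not being counted. By Hoeffding's inequality, each sample average exceeds its mean by $k^{-1/4}$ with probability at most $e^{-2k^{3/2}}$. Only $2^{O(k)}$ state strings are relevant. So some choice of $K$ codes has, on average over the choice of index, error $o(1)$ and length bounded by (12) for every $\mathbf s$.

Let the first $\log K$ message bits select one of these codes, and let the other bits select its codeword. Send the first $\log K$ bits in the prefix, using a deterministic AVC code with average error $o(1)$. Such a code is obtained by sampling $K$ words from a reliable positive-rate code [3]. The sampled words are distinct with probability $1-o(1)$, and the same Hoeffding bound controls their average error.

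A prefix error adds $o(1)$ to $P_e$. It adds $o(k)$ to the expected length, because the decoder always stops by block $J_{\max}$. The resulting code is deterministic. By (12), (13) and Lemma 2, letting $\delta\downarrow0$ and $\beta\downarrow B$ gives

$$
\liminf_{k\to\infty}\mathbf{CR}(k,\epsilon)\ge(1-\epsilon)/B.
$$

Together with the converse, this shows that the limit defining $\mathbf{CR}$ exists and equals $1/B$. ∎

## Appendix B: Proof of Theorem 3

As shown in Section V, the AVC is non-symmetrizable, so $C_0>0$.

**Converse:** Here $I(p,q)$ is linear in $q$. By the minimax theorem, some $q$ satisfies $\max_pI(p,q)=c(q)-\rho$. Draw the first $\lfloor k/c(q)\rfloor$ states independently from $q$, and the rest independently from $q_0$. By Lemma 2, the expected benchmark is at most $k/c(q)+o(k)$.

The capacities of the averaged channels are at least $C_0$, and their sum reaches $k$ at time

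$$
n_0=\frac k{c(q)}\Big(1+\frac\rho{C_0}\Big)+O(1).
$$

Apply (11) at length $\lfloor n_0-2\gamma k/C_0\rfloor$, with $Q$ the product of their capacity-achieving output laws. Even with feedback, the increments of the log-likelihood ratio are bounded, and their conditional means are at most these capacities. Azuma's inequality, followed by $\gamma\downarrow0$, gives $\mathbb E\tau\ge(1-\epsilon-o(1))n_0$. The optimal ratio is therefore at most $C_0/(C_0+\rho)$.

**Achievability:** Let $p^*$ attain $\rho$. Draw two independent random codebooks, from $p^*$ and from $p_0$. Transmit from the first until time $n_1=\lceil kT^*(\mathbf s)\rceil$, which both ends recognize from the outputs. The information accumulated by then is at least

$$
\sum_{i\le n_1}(C_{s_i}-\rho)\ge k-\rho n_1.
$$

Then transmit $\lceil(\rho n_1+2\gamma k)/C_0\rceil$ symbols from the second codebook. This brings the total to at least $(1+2\gamma)k$. The decoder knows the states, so information-density decoding with threshold $(1+\gamma)k$ has error $o(1)$, uniformly in $\mathbf s$.

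Remove the randomness as in Appendix A. The prefix changes $T^*(\mathbf s)$ by $o(1)$. Lemma 2, with $\gamma\downarrow0$ and $\epsilon\downarrow0$, gives the ratio $C_0/(C_0+\rho)$. ∎
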